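# Profile scores in semi-parametric models

Claude

*Autonomous unpublished manuscript*

We ask whether the efficient score function can be recovered by differencing the log-likelihood of each observation along the path of profile maximum likelihood estimators. Under the usual conditions for the observed profile information, and mean-square continuity of the scores, this works for all vanishing steps of order at least $n^{-1/2}$ if a power of the likelihood is concave in the nuisance parameter. Without convexity, we consider smooth, orthogonally parametrized models whose entropy corresponds to a nuisance rate $n^{-r}$, $1/4<r<1/2$. We determine exactly which of these steps work in every such model. Steps of order $n^{-1/2}$ do so if and only if $r>1/\sqrt8$.

*Keywords:* efficient score function; least favourable submodel; profile likelihood; standard errors; step size

## 1. Introduction

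The standard error of a semi-parametric maximum likelihood estimator is determined by the efficient score function, which is often known only as the solution of an operator equation. Murphy and van der Vaart (1999), cited below as MV, showed that its covariance matrix can be read off from the profile likelihood. In this paper we ask whether the same computation delivers the efficient score function itself.

Let $X_1,\ldots,X_n$ be a sample from a model with parameter $\psi=(\theta,\eta)\in\Theta\times H$, where $\Theta\subset\mathbb R^p$ and the true value $\theta_0$ is an interior point. Write $m_\psi(x)=\log\mathrm{lik}(\psi)(x)$. Let $\hat\eta_\theta$ maximize the average log-likelihood for fixed $\theta$, let $\mathbb M_n(\theta)$ be the maximal value, and let $\hat\psi=(\hat\theta,\hat\eta)$ be the maximum likelihood estimator. Fix a direction $v\in\mathbb R^p$ and positive steps with

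$$h_n\xrightarrow{P}0,\qquad(\sqrt n\,h_n)^{-1}=O_P(1).\tag{1.1}$$

Put $\bar\theta=\hat\theta+h_nv$, $\bar\eta=\hat\eta_{\bar\theta}$ and $\bar\psi=(\bar\theta,\bar\eta)$. Under regularity conditions MV prove that

$$-2h_n^{-2}\big(\mathbb M_n(\bar\theta)-\mathbb M_n(\hat\theta)\big)\xrightarrow{P}v^T\tilde I_0v,\tag{1.2}$$

where $\tilde I_0$ is the covariance matrix of the efficient score function $\tilde\ell_0$.

MV motivate (1.2) by the idea that the path $\theta\mapsto\hat\eta_\theta$ imitates a least favourable submodel. They point out that this is difficult to make rigorous, and their proof goes around it. If the idea is correct, then the individual terms of the difference in (1.2) should be informative too. Define the *profile score*

$$\hat s_n(x)=\frac{m_{\bar\psi}(x)-m_{\hat\psi}(x)}{h_n}.\tag{1.3}$$

Our question is whether

$$\frac1n\sum_{i=1}^n\big(\hat s_n(X_i)-v^T\tilde\ell_0(X_i)\big)^2\xrightarrow{P}0.\tag{1.4}$$

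If so, then $p$ extra maximizations give the efficient score of every observation, and their average outer product is a non-negative definite, consistent estimator of $\tilde I_0$. The difficulty is that each term in the numerator of (1.3) carries the estimation error of the nuisance parameter. This can be of much larger order than $h_n$, so the two errors must cancel.

Zeng *et al.* (2017) use this outer product estimator with steps of order $n^{-1/2}$, and give a consistency theorem for their class of transformation models with interval-censored data. Hirose (2016) proves differentiability of the profile path when it is the fixed point of a smooth contraction. Severini and Wong (1992) replace the path by a differentiable smoothed version, and Huang *et al.* (2008) estimate the efficient score by a separate least-squares projection. Cheng and Kosorok (2008) bound the error in (1.2) for nuisance rates faster than $n^{-1/4}$. We know of no general theorem on (1.4), and of no example that separates it from (1.2).

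We give two answers. The first concerns models in which some power of the likelihood is concave in the nuisance parameter, after a reparametrization if necessary. There the conditions of MV, together with mean-square continuity of the scores, imply (1.4) for all steps (1.1). We check this for the Cox model with current status data and the proportional odds model, and for penalized logistic regression with steps at most of the order of the smoothing parameter.

The second answer assumes no convexity. We consider smooth models in an orthogonal parametrization, under moment conditions and empirical process bounds that correspond to entropy of order $\varepsilon^{-1/\alpha}$, $\alpha>1/2$. The associated nuisance rate is $n^{-r}$ with $r=\alpha/(2\alpha+1)$. A deterministic sequence (1.1) gives (1.4) in all these models if and only if $n^\gamma h_n\to\infty$, where

$$\gamma=\frac{\alpha\max(1,2\alpha-1)}{2\alpha+1}=\max\Big(r,\ \frac{r(4r-1)}{1-2r}\Big).\tag{1.5}$$

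There are three regimes.

- For $1/4<r\le1/3$ the step must be of larger order than the nuisance rate.
- For $1/3<r\le1/\sqrt8$ smaller steps are allowed, but not steps of order $n^{-1/2}$.
- For $r>1/\sqrt8$ all steps (1.1) are allowed.

For any step sequence outside this range we construct a model in which (1.2) holds, while the profile scores overstate the information by a prescribed factor, with probability bounded away from zero along a subsequence.

Section 2 states the results and proves the first. Section 3 proves the sufficiency of (1.5). Sections 4–7 treat examples, and Section 8 contains the construction that shows necessity.

We write $P_0$ for the true distribution, $\mathbb P_n$ for the empirical distribution and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$, with $Pf=\int f\,dP$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the running parameter values. Maximizers are assumed to exist, and maximizers and suprema are assumed measurable.

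## 2. Main results

As in MV, suppose that through each $\psi=(\theta,\eta)$ there is a submodel $t\mapsto(t,\boldsymbol\eta_t(\psi))$ with $\boldsymbol\eta_\theta(\psi)=\eta$, such that $\ell(t,\psi)=m_{t,\boldsymbol\eta_t(\psi)}$ is twice continuously differentiable in $t$. Dots denote derivatives with respect to $t$. The matrix $\tilde I_0$ is non-singular. For $\psi$ equal to $\hat\psi$ or $\bar\psi$, and every random $\tilde\theta$ between $\hat\theta$ and $\bar\theta$, consider the conditions

$$\sqrt n(\hat\theta-\theta_0)=\tilde I_0^{-1}\mathbb G_n\tilde\ell_0+o_P(1),\tag{2.1}$$

$$\mathbb G_n\dot\ell(\bar\theta,\bar\psi)=\mathbb G_n\tilde\ell_0+o_P(\sqrt n\,h_n),\tag{2.2}$$

$$\mathbb P_n\ddot\ell(\tilde\theta,\psi)\xrightarrow{P}-\tilde I_0,\tag{2.3}$$

$$P_0\dot\ell(\bar\theta,\bar\psi)=-\tilde I_0(\bar\theta-\theta_0)+o_P(h_n),\tag{2.4}$$

$$\mathbb P_n\|\dot\ell(\tilde\theta,\psi)-\tilde\ell_0\|^2\xrightarrow{P}0.\tag{2.5}$$

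The first four follow from the conditions of Theorem 2.1 in MV, or from their primed variants. Condition (2.5) holds if $\hat\psi$ and $\bar\psi$ are consistent and, near the true value, the functions $\dot\ell(t,\psi)$ form a Donsker class with square-integrable envelope and converge almost everywhere to $\tilde\ell_0$. Indeed, the squares of such a class are Glivenko–Cantelli (van der Vaart and Wellner 1996, Lemma 2.10.14), and dominated convergence applies. These are among the hypotheses of Lemma 2.2 in MV.

For $\kappa>0$, call a triple $(\theta,\eta,\eta')$ *$\kappa$-concave* if for every $s\in(0,1)$ there is an $\eta_s\in H$ such that, at each observation,

$$\mathrm{lik}(\theta,\eta_s)^\kappa\ge(1-s)\,\mathrm{lik}(\theta,\eta)^\kappa+s\,\mathrm{lik}(\theta,\eta')^\kappa.\tag{2.6}$$

This is a parametrization-free form of the exp-concavity used in online learning (Hazan *et al.* 2007). Mixture models satisfy it with $\kappa=1$. A product of two likelihoods that are linear in $\eta$, over a convex set $H$, satisfies it with $\kappa=1/2$.

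**Theorem 2.1.** *Suppose that (1.1) and (2.1)–(2.5) hold. Suppose that, with probability tending to one, the triples $(\bar\theta,\bar\eta,\boldsymbol\eta_{\bar\theta}(\hat\psi))$ and $(\hat\theta,\hat\eta,\boldsymbol\eta_{\hat\theta}(\bar\psi))$ are $\kappa_n$-concave, for random $\kappa_n>0$ with $1/\kappa_n=O_P(1)$. Then (1.4) holds.*

**Proof.** Write $h=h_n$ and $\kappa=\kappa_n$, and define

$$a=h\hat s_n,\qquad u=\ell(\bar\theta,\hat\psi)-\ell(\hat\theta,\hat\psi),\qquad w=\ell(\bar\theta,\bar\psi)-\ell(\hat\theta,\bar\psi).$$

The proof in MV rests on the inequalities $\mathbb P_nu\le\mathbb P_na\le\mathbb P_nw$. We shall show that they nearly hold for each observation separately.

First we recall why the two bounds are close. The maximizing property of $\hat\psi$ gives $\mathbb P_n\dot\ell(\hat\theta,\hat\psi)=0$, while (2.1), (2.2) and (2.4) give $\mathbb P_n\dot\ell(\bar\theta,\bar\psi)=-h\tilde I_0v+o_P(h)$. Expand $\mathbb P_nu$ around $\hat\theta$ and $\mathbb P_nw$ around $\bar\theta$. By (2.3), both equal $-\frac12h^2v^T\tilde I_0v+o_P(h^2)$. This proves (1.2), and shows that $\mathbb P_n(w-u)=o_P(h^2)$.

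Now let $(\theta,\eta,\eta')$ be either of the two triples, and put $g=m_{\theta,\eta'}-m_{\theta,\eta}$. Since $\eta$ is a maximizer for this $\theta$, (2.6) implies that $\mathbb P_n\log(1-s+se^{\kappa g})\le0$. Dividing by $s$ and letting $s\downarrow0$, we obtain $\mathbb P_ne^{\kappa g}\le1$. (For $\kappa=1$ this is the gradient inequality of Lindsay 1983.) Because $e^x-1-x\ge\frac12x_+^2$, it follows that

$$\mathbb P_ng_+^2\le-\frac2\kappa\,\mathbb P_ng.$$

For the first triple $g=u-a$, and for the second $g=a-w$. Adding the two inequalities gives

$$\mathbb P_n(u-a)_+^2+\mathbb P_n(a-w)_+^2\le\frac2\kappa\,\mathbb P_n(w-u)=o_P(h^2).\tag{2.7}$$

Put $b=hv^T\tilde\ell_0$. Writing $u$ and $w$ as integrals of $\dot\ell$ along the segment from $\hat\theta$ to $\bar\theta$, and using Jensen's inequality and (2.5), we find

$$\mathbb P_n(u-b)^2+\mathbb P_n(w-b)^2=o_P(h^2).\tag{2.8}$$

Finally, $|a-b|\le(u-a)_++(a-w)_++|u-b|+|w-b|$. □

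The proof does not use the identity $\tilde I_0=P_0\tilde\ell_0\tilde\ell_0^T$. If (2.1)–(2.5) hold at a pseudo-true value in a misspecified model, then under the same concavity condition (1.2) and (1.4) estimate the two ingredients of the sandwich covariance matrix.

We turn to models without convexity, where $\hat\eta_\theta$ may jump from one local maximum to another as $\theta$ varies. We assume that the submodels are the coordinate lines: $\boldsymbol\eta_t(\theta,\eta)=\eta$, so that $\dot\ell(t,\psi)=\dot m_{t,\eta}$. This can be arranged whenever the submodels are defined on all of $\Theta$ and partition the parameter set, as do the lines $\eta+(\theta-t)^Th_0$ in a linear space. One labels each submodel by its value at $\theta_0$, which changes neither $\mathbb M_n$ nor $\hat s_n$.

Let $\Theta$ be bounded and convex, and let $(H,d)$ be a bounded metric space. For $\alpha>1/2$ define

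$$\omega(\delta)=\delta^{1-1/(2\alpha)},\qquad\delta_n=n^{-\alpha/(2\alpha+1)},$$

so that $\omega(\delta_n)=\sqrt n\,\delta_n^2$. Write $D(\psi)=\|\theta-\theta_0\|+d(\eta,\eta_0)$ and $g=g_{\theta,\eta,\eta'}=m_{\theta,\eta}-m_{\theta,\eta'}$. Assume that, for all parameter values, with $d=d(\eta,\eta')$,

$$-P_0(m_\psi-m_{\psi_0})\asymp D^2(\psi),\tag{2.9}$$

$$\mathrm{var}_0\,g\gtrsim d^2,\qquad P_0g^4\lesssim d^2\omega^2(d),\tag{2.10}$$

$$\|P_0\dot g\|\lesssim\big(D(\theta,\eta)+D(\theta,\eta')\big)\,d.\tag{2.11}$$

Assume also that, for $\delta\ge n^{-\alpha/2}$,

$$\mathrm E\sup_{D(\psi)\le\delta}|\mathbb G_n(m_\psi-m_{\psi_0})|+\mathrm E\sup_{\theta,\ d(\eta,\eta')\le\delta}\|\mathbb G_n\dot g\|\lesssim\omega(\delta),\tag{2.12}$$

$$\mathrm E\sup_{\theta,\ d(\eta,\eta')\le\delta}\mathbb P_ng^2\lesssim\delta^2.\tag{2.13}$$

Condition (2.11) expresses orthogonality, and is a Lipschitz form of the usual quadratic bias bound. Conditions (2.12) and (2.13) are what maximal inequalities give for entropy of order $\varepsilon^{-1/\alpha}$; see Section 7.

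**Theorem 2.2.** *Suppose that the submodels are the coordinate lines, and that (2.5) and (2.9)–(2.13) hold. Let $h_n$ be a deterministic sequence satisfying (1.1) and $n^\gamma h_n\to\infty$, with $\gamma$ given by (1.5). Then $d(\bar\eta,\hat\eta)=o_P(h_n)$, and (1.4) holds.*

**Theorem 2.3.** *Let $\alpha>1/2$ and $L\ge2$. Let $h_n$ be a deterministic sequence satisfying (1.1) for which $n^\gamma h_n$ does not tend to infinity. Then there is a model, not depending on $n$, with $p=1$ and $\tilde I_0=1$, that satisfies (2.1)–(2.5) and (2.9)–(2.13) with the coordinate lines as submodels. In this model (1.2) holds, but for $v=1$*

$$\limsup_{n\to\infty}\mathrm P\big(\mathbb P_n\hat s_n^2>L\big)>0.$$

The exponent has a simple interpretation. For $h\lesssim\delta_n$, a competitor at distance $h$ from the maximizer can fall short of it by as little as $h^2/\delta_n^2$ in total log-likelihood. Moving $\theta$ by $h$ can change the comparison by $\sqrt n\,h\,\omega(h)$. The ratio of these two quantities is

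$$\frac{\sqrt n\,\delta_n^2\,\omega(h)}{h}=\big(n^{\alpha(2\alpha-1)/(2\alpha+1)}h\big)^{-1/(2\alpha)}.\tag{2.14}$$

The path follows the submodel if this ratio is small, or if $h$ is so large that jumps of size $\delta_n$ do not matter.

## 3. Isolation of the maximum

To prove Theorem 2.2 we must exclude near ties at distances far below the rate of estimation. Caponnetto and Rakhlin (2006) proved that the set of near maximizers of an empirical criterion over a Donsker class has vanishing diameter. Kur *et al.* (2023) bound this diameter at the scale of the estimation rate, for least squares over convex classes. The next lemma works on a finer scale, and is in the spirit of the isolation lemma of Mulmuley *et al.* (1987). A near tie makes additional observations valuable, whereas their expected value is limited by a monotonicity property familiar from stochastic programming (Mak *et al.* 1999).

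**Lemma 3.1.** *Let $\mathcal F$ be a class of functions with integrable envelope, and put*

$$A_n=\mathrm E\sup_{f\in\mathcal F}\mathbb P_nf-\inf_{f\in\mathcal F}P_0f.$$

*Fix $k\in\mathbb N$ and $\sigma_0>0$. Let $E$ be an event determined by $X_1,\ldots,X_n$, on which $\hat f$ maximizes $\mathbb P_nf$ over $\mathcal F$ and $\tilde f$ is another data-dependent element of $\mathcal F$. Suppose that on $E$ the function $g=\tilde f-\hat f$ and its variance $\sigma^2$ under $P_0$ satisfy*

$$\sigma\ge\sigma_0,\qquad P_0(g-P_0g)^4\le k\sigma^4,\qquad n\mathbb P_n(\hat f-\tilde f)\le\tfrac18\sqrt k\,\sigma.$$

*Then $\mathrm P(E)\le8\sqrt k\,A_n/\sigma_0$.*

**Proof.** Add $k$ independent observations, and let $\mathrm E'$ denote expectation over these. Put $\Phi_j=\sup_f\sum_{i\le j}f(X_i)$ and $\beta=\inf_fP_0f$. A mean over $n+k$ observations is the average of the means over all subsets of size $n$. Hence $\mathrm E\Phi_{n+k}\le(1+k/n)\mathrm E\Phi_n$. The variable

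$$U=\mathrm E'\Phi_{n+k}-\Phi_n-k\beta$$

therefore has $\mathrm EU\le kA_n$. It is non-negative, as we see by inserting a near maximizer for the first $n$ observations into $\Phi_{n+k}$.

On $E$ put $Y=\sum_{i=n+1}^{n+k}(g(X_i)-P_0g)$. Inserting both $\hat f$ and $\tilde f$ gives

$$\Phi_{n+k}\ge\Phi_n+k\beta+\sum_{i=n+1}^{n+k}\big(\hat f(X_i)-P_0\hat f\big)+\big(Y-n\mathbb P_n(\hat f-\tilde f)\big)_+.$$

Thus $U\ge\frac12\mathrm E'|Y|-\frac18\sqrt k\,\sigma$ on $E$. Now $\mathrm E'Y^2=k\sigma^2$ and $\mathrm E'Y^4\le4k^2\sigma^4$, so Hölder's inequality gives

$$\mathrm E'|Y|\ge\frac{(\mathrm E'Y^2)^{3/2}}{(\mathrm E'Y^4)^{1/2}}\ge\tfrac12\sqrt k\,\sigma.$$

Consequently $U\ge\frac18\sqrt k\,\sigma_0$ on $E$, and Markov's inequality completes the proof. □

**Proof of Theorem 2.2.** Write $h=h_n$. For $\delta\ge n^{-\alpha/2}$, sum (2.12) over the shells with radii $2^j\delta$, $j\ge0$. Since $\sum_j\omega(2^j\delta)/(2^j\delta)\lesssim\omega(\delta)/\delta$, this gives

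$$\mathrm E\sup\frac{|\mathbb G_n(m_\psi-m_{\psi_0})|}{D(\psi)\vee\delta}+\mathrm E\sup\frac{\|\mathbb G_n\dot g_{\theta,\eta,\eta'}\|}{d(\eta,\eta')\vee\delta}\lesssim\frac{\omega(\delta)}\delta.\tag{3.1}$$

Take $\delta=\delta_n$ and use (2.9). There are constants $c,C>0$ such that, uniformly in $\psi$,

$$-CD^2(\psi)-O_P(\delta_n^2)\le\mathbb P_n(m_\psi-m_{\psi_0})\le-cD^2(\psi)+O_P(\delta_n^2).\tag{3.2}$$

Comparing $\hat\psi$ with $\psi_0$, and $\bar\psi$ with $(\bar\theta,\eta_0)$, we obtain

$$D(\hat\psi)=O_P(\delta_n),\qquad D(\bar\psi)=O_P(\delta_n+h).\tag{3.3}$$

By passing to subsequences, we may assume that either $h/\delta_n\to\infty$ or $h\lesssim\delta_n$. In the second case the hypothesis $n^\gamma h\to\infty$ forces $\alpha>1$, and the ratio (2.14) tends to zero. In both cases $\varepsilon h\ge n^{-\alpha/2}$ eventually, for each fixed $\varepsilon>0$.

Put $\tilde\psi=(\hat\theta,\bar\eta)$, $\rho=d(\bar\eta,\hat\eta)$ and $\Gamma=\mathbb P_n(m_{\hat\psi}-m_{\tilde\psi})\ge0$. Since $\mathbb P_ng_{\bar\theta,\bar\eta,\hat\eta}\ge0$, the mean value theorem gives

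$$\Gamma\le\mathbb P_n\big(g_{\bar\theta,\bar\eta,\hat\eta}-g_{\hat\theta,\bar\eta,\hat\eta}\big)=h\,v^T\mathbb P_n\dot g_{\tilde\theta,\bar\eta,\hat\eta}$$

for an intermediate point $\tilde\theta$. By (2.11), (3.1) and (3.3), for each fixed $\varepsilon>0$,

$$\Gamma\le O_P(1)\,h\,(\rho\vee\varepsilon h)\Big(\delta_n+h+\frac{\omega(h)}{\sqrt n\,h}\Big).\tag{3.4}$$

Note that $\omega(\delta)/(\sqrt n\,\delta)$ is decreasing in $\delta$ and equals $\delta_n$ at $\delta=\delta_n$.

Suppose first that $h/\delta_n\to\infty$. Then $\rho=O_P(h)$ by (3.3), and (3.4) gives $\Gamma=O_P(h^3)$. Since $\mathbb P_n(m_{\tilde\psi}-m_{\psi_0})\ge-\Gamma$, inequality (3.2) yields $D(\tilde\psi)=O_P(\delta_n+h^{3/2})$. Hence $\rho=o_P(h)$.

Suppose next that $h\lesssim\delta_n$. Then the last term in (3.4) dominates. Given $\varepsilon,\tau>0$, we can therefore choose $K$ such that, with probability at least $1-\tau$ for large $n$,

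$$D(\hat\psi)\vee D(\tilde\psi)\le K\delta_n,\qquad n\Gamma\le K\sqrt n\,\omega(h)\,(\rho\vee\varepsilon h).$$

Let $E$ be the intersection of this event with $\{\rho\ge\varepsilon h\}$. We apply Lemma 3.1 to

$$\mathcal F=\{m_\psi-m_{\psi_0}:D(\psi)\le K\delta_n\},\qquad k=\lceil C'n\,\omega^2(h)\rceil,$$

with $\hat f$ and $\tilde f$ corresponding to $\hat\psi$ and $\tilde\psi$. Here $C'$ is a constant depending on $K$ and $\varepsilon$. By (2.9) and (2.12), $A_n\lesssim\delta_n^2$. On $E$, condition (2.10) gives $\sigma\gtrsim\rho\ge\varepsilon h$ and

$$\frac{P_0(g-P_0g)^4}{\sigma^4}\lesssim\rho^{-1/\alpha}\le(\varepsilon h)^{-1/\alpha}\lesssim\varepsilon^{-1/\alpha}\,n\,\omega^2(h),$$

where the last step uses $nh^2\gtrsim1$. For large $C'$ the fourth moment condition of the lemma thus holds, and so does $n\Gamma\le\frac18\sqrt k\,\sigma$. With constants depending on $\varepsilon$ and $\tau$, we conclude that

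$$\mathrm P(E)\lesssim\frac{\sqrt n\,\omega(h)\,\delta_n^2}{h}\to0.$$

Hence $\rho=o_P(h)$ in this case also.

Finally, $h\hat s_n=g_{\hat\theta,\bar\eta,\hat\eta}+w$, with $w$ as in the proof of Theorem 2.1. Condition (2.13) with $\delta=\varepsilon h$, for arbitrarily small $\varepsilon$, shows that $\mathbb P_ng^2_{\hat\theta,\bar\eta,\hat\eta}=o_P(h^2)$. Relation (2.8) used only (2.5), and now gives (1.4). □

## 4. Interval censoring in the Cox model

Suppose that a survival time with cumulative hazard $e^{\theta^Tz}\Lambda$ is known to lie in an interval $(U,V]$. Here $\Lambda$ ranges over the non-decreasing cadlag functions with values in $[0,M]$, and $\theta$ and $z$ are bounded. For fixed $\theta$ let $c$ be the smallest value of $e^{\theta^TZ_i}$, and reparametrize by $G=e^{-c\Lambda}$. The functions $G$ form a convex set, and

$$\mathrm{lik}(\theta,\Lambda)=G(U)^b-G(V)^b,\qquad b=e^{\theta^Tz}/c\in[1,b_{\max}],$$

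where $b_{\max}$ is a fixed constant. We read $G(U)$ as 1 for a left-censored observation, and $G(V)$ as 0 for a right-censored one.

For $b\ge1$,

$$(x,y)\mapsto(x^b-y^b)^{1/b}\ \text{ is concave on }\{x\ge y\ge0\}.\tag{4.1}$$

Indeed, the region under its graph is the convex set $\{(x,y,t):y,t\ge0,\ (y^b+t^b)^{1/b}\le x\}$. Raising to a power at most one preserves concavity. Hence every triple is $\kappa$-concave with $\kappa=1/b_{\max}$, whatever the inspection scheme.

For current status data, MV (Section 4) verify their general conditions and the hypotheses of their Lemma 2.2. Their assumptions include a positive, continuous density for the observation time and a smooth least favourable direction. Under those assumptions Theorem 2.1 gives (1.4) for all steps (1.1). In particular we may take $h_n=n^{-1/2}$, although the nuisance rate is $n^{-1/3}$.

## 5. The proportional odds model

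For right-censored data $(y,\delta,z)$, MV (Section 5) use the likelihood

$$\mathrm{lik}(\theta,\eta)=\Big(\frac{c\,(\eta(y)-\eta(y-))}{(\eta(y)+c)(\eta(y-)+c)}\Big)^\delta\Big(\frac c{\eta(y)+c}\Big)^{1-\delta},\qquad c=e^{-z^T\theta},$$

with $\eta$ non-decreasing. We adopt their assumptions, which include bounded covariates and a finite end of study $\tau$ at which subjects remain at risk. They verify their general conditions and the hypotheses of their Lemma 2.2, and show that the profile estimators are uniformly consistent. Their submodels multiply $d\eta$ by $1+O(h_n)$. Thus, with probability tending to one, the four nuisance values in Theorem 2.1 satisfy $\eta(\tau)\le2\eta_0(\tau)$.

Choose $q>1$ such that $(q-1)c\ge4\eta_0(\tau)$ for all possible $c$, and interpolate linearly in $\eta^{1/q}$. The function $f(x)=(x^q+c)^{-1/q}$ satisfies

$$f''(x)=x^{q-2}(x^q+c)^{-2-1/q}\big(2x^q-(q-1)c\big),$$

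and so is concave where $x^q\le2\eta_0(\tau)$. Together with (4.1), this shows that $\mathrm{lik}^{1/q}$ is a product of at most three non-negative concave functions of $\eta^{1/q}$. A geometric mean of such functions is concave, so (2.6) holds with $\kappa=1/(3q)$. Therefore (1.4) holds for all steps (1.1).

## 6. Logistic regression with a roughness penalty

Let $\mathrm P(Y=1\mid W,Z)=F(\theta W+\eta(Z))$, with $F$ the logistic distribution function. As in MV (Section 7), include the penalty $-\tilde\lambda^2J^2(\eta)$ in $m_\psi$, where $J$ is a Sobolev seminorm. We adopt the assumptions of that section, and restrict to steps (1.1) with $h_n=O_P(\tilde\lambda)$. Their conditions on $\tilde\lambda$ allow $h_n=n^{-1/2}$.

MV verify their general conditions for this model. For the present steps their Lemmas 7.1 and 7.3 show that $J(\eta)$ and $\|\eta\|_\infty$ are $O_P(1)$ at $\hat\eta$ and $\bar\eta$. The same then holds along their submodels, which add $O(h_n)$ times a fixed function with finite $J$. On sets where these norms are bounded, the unpenalized scores form a bounded Donsker class, and the penalty adds $O_P(\tilde\lambda^2)$ to $\dot\ell$. This gives (2.5).

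For either triple in Theorem 2.1 let $\eta_s=(1-s)\eta+s\eta'$. Write $m_{\theta,\eta_s}=\phi_1(s)+\phi_2(s)$, where $\phi_2$ is the penalty term. With $\Delta=\eta'-\eta$,

$$(\phi_1')^2\le\Delta^2(z),\qquad-\phi_1''=F'(\theta w+\eta_s(z))\,\Delta^2(z),$$

$$(\phi_2')^2\le4\tilde\lambda^4J^2(\eta_s)J^2(\Delta),\qquad-\phi_2''=2\tilde\lambda^2J^2(\Delta).$$

Hence $\kappa_n(\phi_1'+\phi_2')^2\le-(\phi_1''+\phi_2'')$ for some $\kappa_n$ with $1/\kappa_n=O_P(1)$. This says that $\exp(\kappa_nm_{\theta,\eta_s})$ is concave in $s$, and (1.4) follows from Theorem 2.1.

## 7. Partially linear regression over an arbitrary smooth class

Let $Y=\theta W+\eta(Z)+e$, where $e$ is independent of $(W,Z)$ and has the logistic density $\exp(-\phi)$. Suppose that $W$ is bounded, $\mathrm EW^2>0$ and $\mathrm E(W\mid Z)=0$, as for a centred, randomized treatment. Let $Z$ have a density on $[0,1]^q$ that is bounded away from zero and infinity, and let $\Theta$ be a compact interval.

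Let $H$ be any uniformly closed subset, containing $\eta_0$, of a ball in the $L_2$-Sobolev space of integer order $s>q/2$. For instance, $H$ may consist of single-index functions, or be a union of models with different structures. We verify the conditions of Theorem 2.2 with $\alpha=s/q$ and $d$ the $L_2$-distance.

Two standard facts are needed. The uniform entropy of the Sobolev ball is of order $\varepsilon^{-1/\alpha}$ (Birman and Solomjak 1967). The Gagliardo–Nirenberg inequality gives $\|\eta-\eta'\|_\infty\lesssim\omega(d(\eta,\eta'))$ on this ball.

Put $\Delta=(\theta-\theta_0)W+(\eta-\eta_0)(Z)$ and $B(t)=\mathrm E(\phi(e-t)-\phi(e))$. The function $B$ is smooth, and $B(t)\asymp t^2$ on bounded sets. Since $P_0(m_\psi-m_{\psi_0})=-\mathrm EB(\Delta)$ and $\mathrm E\Delta^2\asymp D^2(\psi)$, condition (2.9) holds.

Let $\Delta_t$ interpolate linearly between the values of $\Delta$ at $\eta'$ and $\eta$. Then

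$$g=(\eta-\eta')(Z)\int_0^1\phi'(e-\Delta_t)\,dt,\qquad P_0\dot g=-\mathrm E\Big[W(\eta-\eta')(Z)\int_0^1B''(\Delta_t)\,dt\Big].$$

The first integral is bounded and strictly increasing in $e$. By compactness its variance given $(W,Z)$ is bounded away from zero, and (2.10) follows. In the second expression we may subtract $B''(0)$ from the integrand, since $\mathrm E(W\mid Z)=0$. The Cauchy–Schwarz inequality then gives (2.11).

Consider the two classes in (2.12), and the class of functions $g^2/\omega(\delta)$ with $d(\eta,\eta')\le\delta$. Up to constants, each has $L_2$-radius $\delta$, uniform bound $\omega(\delta)$ and uniform entropy $\varepsilon^{-1/\alpha}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of $|\mathbb G_n|$ over each by a multiple of

$$\omega(\delta)\Big(1+\frac{\omega^2(\delta)}{\sqrt n\,\delta^2}\Big).$$

For $\delta\ge n^{-\alpha/2}$ we have $\omega^2(\delta)\le\sqrt n\,\delta^2$, and both (2.12) and (2.13) follow. Finally, $\tilde\ell_0=W\phi'(e)$ and $|\dot m_\psi-\tilde\ell_0|\lesssim\|\Delta\|_\infty$, so (2.5) follows from (3.3).

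Thus (1.4) holds for all deterministic steps (1.1) with $n^\gamma h_n\to\infty$. If $s/q>(1+\sqrt2)/2$, this covers every deterministic sequence (1.1), whatever the geometry of $H$.

## 8. A Gaussian sequence model

In this section we prove Theorem 2.3. Many independent binary choices will produce a near tie between two classes of nuisance values. One further choice, among very many alternatives, will make this tie sensitive to $\theta$. Constants may depend on $\alpha$, $L$ and the sequence $h_n$.

We use the following facts on the maximum $M$ of $N\ge2$ independent standard normal variables: $\mathrm EM\gtrsim\sqrt{\log N}$, $\mathrm{var}\,M\lesssim1/\log N$, and $M/\sqrt{2\log N}\to1$ in probability as $N\to\infty$. For the variance bound see Boucheron and Thomas (2012).

By assumption, (1.5) and (2.14), there is an infinite set $\mathcal N$ of sample sizes along which, with $h=h_n$,

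$$h\lesssim\delta_n,\qquad\sqrt n\,\delta_n^2\,\omega(h)\gtrsim h.\tag{8.1}$$

Thin it so that $h_n$ and $\delta_n$ decrease by at least a factor two from each element to the next. For $n\in\mathcal N$ define

$$a=Lh,\quad\nu=\sqrt n\,a,\quad K=\lceil\delta_n^2/h^2\rceil,\quad N=\lceil e^{C_0\nu^2}\rceil,\quad N_0=\lceil e^{C_0(\nu^2+h^{-1/\alpha})}\rceil.$$

Here $C_0\ge9$ is so large that the maximum of $N$ standard normal variables has mean at least $\nu$. Note that

$$\nu\gtrsim1,\qquad K\nu^2\asymp n\delta_n^2=\delta_n^{-1/\alpha}\lesssim h^{-1/\alpha}.\tag{8.2}$$

Let $H_n\subset\ell_2$ consist of zero and all vectors

$$\eta=a\,e_{0,i_0}+a\sum_{j=1}^Ke_{j,b_j,i_j},\qquad1\le i_0\le N_0,\quad b_j\in\{0,1\},\quad1\le i_j\le N.$$

The $e$'s are distinct coordinate vectors, and different ones are used for different $n$. The *parity* of such a vector is $\pi=\sum_jb_j\bmod2$. Define $T\eta=\pi a\,e_{0,i_0}$ and $T0=0$.

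Let $H$ be the set of all sums $\sum_{n\in\mathcal N}\eta^{(n)}$ with $\eta^{(n)}\in H_n$, equipped with the $\ell_2$-distance, and extend $T$ additively. Let $e_*$ be one further coordinate vector. An observation $X$ has independent normal coordinates with unit variance and mean vector

$$\mu(\theta,\eta)=\theta e_*+\eta+\theta\,T\eta,\qquad|\theta|\le\tfrac12,\quad\eta\in H.$$

The true parameter is $(0,0)$, and $m_\psi=\langle X,\mu\rangle-\frac12\|\mu\|^2$. We take all maximizers to be functions of the sample mean. The score for $\theta$ at the truth is the coordinate $X_*$. This is independent of the coordinates whose distribution involves $\eta$, so $\tilde\ell_0=X_*$ and $\tilde I_0=1$.

**Lemma 8.1.** *This model satisfies (2.1)–(2.5) and (2.9)–(2.13).*

**Proof.** The map $T$ is Lipschitz with constant one. By orthogonality it suffices to check this on each $H_n$. It is clear if one vector is zero or if the parities agree. If the parities differ, then $\|T\eta-T\eta'\|=a$, whereas $\|\eta-\eta'\|\ge\sqrt2\,a$. It follows that $\|\mu(\psi)-\mu(\psi')\|\asymp|\theta-\theta'|+\|\eta-\eta'\|$, which gives (2.9) and (2.10). Furthermore,

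$$\dot m_\psi=X_*-\theta+\langle X,T\eta\rangle-\langle\eta+\theta T\eta,T\eta\rangle,\qquad\ddot m_\psi=-1-\|T\eta\|^2,\tag{8.3}$$

and (2.11) follows.

The set $H_n$ is contained in the sum of two orthogonal finite sets, each containing zero. By (8.2), the first has radius $\lesssim h_n$ and log-cardinality $\lesssim h_n^{-1/\alpha}$. The second has radius $\lesssim\delta_n$ and log-cardinality $\lesssim\delta_n^{-1/\alpha}$. Given $\varepsilon$, retain the sets of the first kind with $h_n>\varepsilon$ and those of the second kind with $\delta_n>\varepsilon$. Because both sequences decrease geometrically, the sum of the retained sets is an $O(\varepsilon)$-net for $H$ of log-cardinality $\lesssim\varepsilon^{-1/\alpha}$.

Likewise, the expected maxima of $|\langle X,\cdot\rangle|$ over these finite sets are summable. Hence $m_\psi$ is almost surely continuous on the compact parameter set, and is the sum of its contributions from $e_*$ and the sets $H_n$.

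The process $\mathbb G_n\langle X,\cdot\rangle$ is isonormal, so Dudley's entropy bound gives (2.12), for every $\delta$. For a set $A$ with radius $\lesssim\delta$ and Gaussian width $\lesssim\omega(\delta)$, Chevet's inequality (Vershynin 2018, Section 8.7) and Gaussian concentration give

$$\mathrm E\sup_{b\in A}\mathbb P_n\langle X,b\rangle^2\lesssim\delta^2+\omega^2(\delta)/n.$$

This proves (2.13).

The rates (3.3) used only (2.9) and (2.12), and are therefore available. At $\eta=\hat\eta$ and $\eta=\bar\eta$, the two preceding bounds show that $\mathbb G_n\langle X,T\eta\rangle$ and $\mathbb P_n\langle X,T\eta\rangle^2$ are $o_P(1)$. The last term of $\dot m_\psi$ in (8.3) is $O_P(\delta_n^2+h_n^2)=o_P(h_n)$, since $\delta_n^2=o(n^{-1/2})$. This gives (2.2)–(2.5). At $\hat\psi$ that term is $O_P(\delta_n^2)$, and the equation $\mathbb P_n\dot m_{\hat\psi}=0$ gives (2.1). □

**Proof of Theorem 2.3.** By Lemma 8.1 and the first part of the proof of Theorem 2.1, relation (1.2) holds. Now let $n\to\infty$ through $\mathcal N$, and let $\xi$ be $\sqrt n$ times the sample mean. For fixed $\theta$ the likelihood is maximized over each component of $\eta$ separately. We study the component in $H_n$.

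Put $M_{j,b}=\max_i\xi_{j,b,i}$ and $M_0=\max_i\xi_{0,i}$. Among the non-zero vectors of parity $\pi$, the largest contribution to the total log-likelihood is

$$Q_\pi(\theta)=V_\pi+\nu(1+\theta\pi)M_0-\tfrac12\nu^2(1+\theta\pi)^2,$$

where

$$V_\pi=\max_{b\text{ of parity }\pi}\ \nu\sum_{j=1}^KM_{j,b_j}-\tfrac12K\nu^2.$$

With probability tending to one, $M_0\ge\sqrt{\log N_0}\ge3\max(\nu,h^{-1/(2\alpha)})$. Also $V_0\ge\nu\sum_jM_{j,0}-\frac12K\nu^2$. The right side has mean at least $\frac12K\nu^2$ and variance $\lesssim K$, and so by (8.2) it is positive with probability tending to one. On these events $Q_0>0$, so the zero vector is never selected. Moreover, for $|\theta|\le\frac12$,

$$\frac{d}{d\theta}(Q_1-Q_0)(\theta)=\nu M_0-\nu^2(1+\theta)\ge\tfrac12\nu M_0\ge\nu h^{-1/(2\alpha)}.$$

Put $y=\frac12\nu\,\omega(h)$. If in addition

$$-y<V_1-V_0<0,\tag{8.4}$$

then the selected parity is 0 for all $\theta\le0$, and is 1 for all $\theta\ge h/2$.

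We show that (8.4) has probability bounded away from zero. The best choice of $b$ has one of the two parities, and the best choice with the other parity reverses the cheapest coordinate. Therefore

$$|V_1-V_0|=\min_{j\le K}\nu\,|M_{j,1}-M_{j,0}|.$$

The variable $\nu M_{j,0}$ has bounded variance, so with probability at least $1/2$ it lies in an interval of bounded length. Divide this interval into $O(1+1/y)$ pieces shorter than $y$. By the Cauchy–Schwarz inequality, two independent copies fall into the same piece with probability $\gtrsim y\wedge1$. By independence over $j$,

$$\mathrm P(|V_1-V_0|<y)\ge1-\exp\big(-cK(y\wedge1)\big)$$

for some $c>0$. Here $K\ge1$, and $Ky\gtrsim\sqrt n\,\delta_n^2\,\omega(h)/h\gtrsim1$ by (8.1). Exchanging $M_{1,0}$ and $M_{1,1}$ shows that $V_1-V_0$ is symmetric, and it has no atom at zero. This proves the claim about (8.4).

Choose $c_0>0$ with $\sqrt n\,h\ge c_0$. The event $-c_0/3<\xi_*<-c_0/6$ has fixed positive probability and is independent of (8.4). Since $\sqrt n\,\hat\theta=\xi_*+o_P(1)$, on this event $\hat\theta<0$ and $\bar\theta>h/2$, apart from a set of vanishing probability. Thus, with probability bounded away from zero, the $H_n$-components of $\hat\eta$ and $\bar\eta$ have different parities. In that case they differ in some block $j\ge1$, and $\Delta=\mu(\bar\psi)-\mu(\hat\psi)$ satisfies

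$$\|\Delta\|^2\ge2a^2=2L^2h^2.$$

The profile score equals $h^{-1}\langle X,\Delta\rangle$ plus a term that is the same for all observations. The vector $\Delta$ is a function of the sample mean, which is independent of the centred observations. Hence, given the sample mean,

$$\sum_{i=1}^n\big(\hat s_n(X_i)-\mathbb P_n\hat s_n\big)^2\sim h^{-2}\|\Delta\|^2\chi^2_{n-1}.$$

It follows that $\mathbb P_n\hat s_n^2\ge L^2>L$ with probability bounded away from zero along $\mathcal N$. □
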